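# The Price of Strand Symmetry for Fractional Hitting Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Fractional hitting sets, introduced by Rouzé, Martayan, Marchet and Limasset, sketch a sequence by keeping a fraction $f$ of its $k$-mers, grouped into super-$k$-mers around selected $m$-mers. Ideally, every super-$k$-mer is maximal: it holds $w=k-m+1$ $k$-mers. We study how closely this ideal can be approached on uniformly random DNA by *canonical* schemes, which treat the two strands alike.

For $m=w$, we determine exactly the largest $f$ at which all super-$k$-mers can be maximal. It is asymptotic to $0.520\ldots/\sqrt m$, whereas a constant fraction is achievable on one strand. This follows from an exact formula, valid for every length, for the largest non-overlapping code closed under reverse complement. For all $m\ge w\ge2$, the largest such $f$ has order $\sqrt{(m-w+1)/m}$.

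When $f$ exceeds this threshold by a large constant factor and stays below a small constant, the least proportion of non-maximal super-$k$-mers is $\Theta(f^3)$, and the least relative excess of density is $\Theta(f^5)$. We also give matching orders for $m<w$, when $f$ lies between $w4^{-m}$ and a small constant.

**Keywords and phrases** $k$-mer, subsampling, sketching, reverse complement, non-overlapping codes, lower bounds

## 1 Introduction

Large sequence collections are commonly compared through sketches, which retain a small and consistently chosen part of each dataset. SuperSampler [15] retains the $k$-mers that contain an $m$-mer with a small hash. These $k$-mers overlap, so they can be stored together as super-$k$-mers. Maximal super-$k$-mers are the cheapest to store, because neither their length nor the position of their minimizer has to be recorded.

Rouzé et al. [15] show that their scheme approaches the ideal as the retained fraction $f$ decreases. Their estimates for the excess density and for the proportion of non-maximal super-$k$-mers (Theorems 12 and 13 there) are both of order $f$. They ask how low the density can be for a given $f$.

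If only one strand matters, classical coding theory can remove both losses. The words of a non-overlapping code of length $m$ occur at least $m$ positions apart, and such codes can have size $\Theta(4^m/m)$ [3, 11]. For $m=w$, selecting these words covers a constant fraction of the $k$-mers with maximal super-$k$-mers only. However, reads and contigs come from either strand. Two sketches can be compared only if a $k$-mer and its reverse complement receive the same treatment, a requirement that the analysis in [15] leaves aside.

We show that this requirement changes the answer. We first compute the exact size of the largest non-overlapping code closed under reverse complement, which has order $4^m/m^{3/2}$. We then prove that substantially larger symmetric sets must have many overlaps, and we transfer this to arbitrary canonical schemes. For $m=w$ and $f$ between a large multiple of $1/\sqrt m$ and a small constant, the two losses can be reduced to order $f^3$ and $f^5$, and no further.

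## 2 Preliminaries

Let $\Sigma=\{A,C,G,T\}$, and write $\bar x$ for the reverse complement of a string $x$. A string is a *palindrome* if $x=\bar x$. A set of strings is *symmetric* if it is closed under $x\mapsto\bar x$. A proper prefix or suffix of $x$ is one shorter than $x$, possibly empty.

Probabilities refer to a two-sided infinite sequence of independent uniform letters. We assume $w=k-m+1\ge2$. All constants in $O$, $\Omega$ and $\Theta$ are absolute.

### Schemes and super-$k$-mers

▶ **Definition 1. (scheme)** A scheme is a map $\varphi:\Sigma^k\to\{0,\dots,w-1\}\cup\{\bot\}$. It discards $x$ if $\varphi(x)=\bot$. Otherwise it keeps $x$, and the $m$-mer at offset $\varphi(x)$ is the *anchor* of $x$. The scheme is *canonical* if, for every kept $x$, the $k$-mer $\bar x$ is kept and $\varphi(\bar x)=w-1-\varphi(x)$.

The anchor need not be a minimizer, and it may move backwards as the window advances.

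▶ **Definition 2. (super-$k$-mer)** A super-$k$-mer is an inextensible run of consecutive kept $k$-mers whose anchors lie at the same position of the sequence. It is *maximal* if it holds $w$ $k$-mers.

▶ **Definition 3. (coverage, density and losses)** The *coverage* $f_\varphi$ is the fraction of $k$-mers kept, which we assume to be positive. The *density* $d$ is the expected number of super-$k$-mers anchored at a given position. We write $\eta$ for the proportion of this expectation due to non-maximal super-$k$-mers, and define the *excess* $\varepsilon\ge0$ by
$$d=(1+\varepsilon)\frac{f_\varphi}{w}.$$

Thus a super-$k$-mer holds $w/(1+\varepsilon)$ $k$-mers on average.

### Separated sets

For a set $\mathcal F$ of strings of equal length, let $\rho(\mathcal F)$ be the probability that $\mathcal F$ occurs at position 0, meaning that one of its elements starts there. Let
$$\chi_{\mathcal F}(s)=\mathbb P(\mathcal F\text{ occurs at }0\text{ and at one of }1,\dots,s-1).$$

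▶ **Definition 4. (separated set)** A set $\mathcal F$ is *$s$-separated* if $\chi_{\mathcal F}(s)=0$. An $m$-separated set of $m$-mers is a *non-overlapping code*. Equivalently, no nonempty proper suffix of a codeword is a prefix of a codeword.

## 3 Canonical Fractional Hitting Sets

For $\mathcal F\subseteq\Sigma^m$, let $\varphi_{\mathcal F}$ be the scheme that keeps the $k$-mers containing exactly one occurrence of $\mathcal F$ and anchors them there. The set $\mathcal F$ is a fractional hitting set, in the sense of [15], for the coverage of this scheme. If $\mathcal F$ is symmetric, then $\varphi_{\mathcal F}$ is canonical.

▶ **Definition 5. (perfect scheme)** A scheme is *perfect* if all its super-$k$-mers are maximal. We write $f^*(m,w)$ for the largest coverage of a perfect canonical scheme, or 0 if there is none.

▶ **Property 6.** *$f^*(m,w)$ is the maximum of $w\rho(\mathcal F)$ over symmetric $w$-separated sets $\mathcal F\subseteq\Sigma^m$.*

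This property and the three theorems below are proved in the appendices.

### Maximal super-$k$-mers

When $m=w$, Property 6 leads to a question about codes. We answer it for any alphabet of even size $\sigma$ whose letters are paired by complementation.

▶ **Theorem 7.** *Let $P(z)=\sum_n p_nz^n$ be the power series determined by $p_0=1$ and*
$$(1-\sigma z)P(z)^2=2-P(z^2).\tag{1}$$
*For $n\ge1$, put*
$$x_n=2\sigma p_{n-1}-2p_n-p_{n/2},$$
*where $p_{n/2}=0$ for odd $n$. Every symmetric non-overlapping code of length $n$ is contained in a symmetric non-overlapping code of size exactly $x_n$. For fixed $\sigma$,*
$$x_n\sim\sqrt{\frac{2-P(\sigma^{-2})}{\pi}}\cdot\frac{\sigma^n}{n^{3/2}}.$$
*In particular, on DNA, $f^*(m,m)=mx_m/4^m\sim0.520\ldots/\sqrt m$.*

So every symmetric non-overlapping code that cannot be enlarged within this class is already optimal. Longer anchors may overlap without sharing a $k$-mer, and the next result measures the benefit.

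▶ **Theorem 8.** *If $m<w$, no scheme is perfect. If $m\ge w$, then*
$$f^*(m,w)=\Theta\left(\sqrt{\frac{m-w+1}{m}}\right).$$

A perfect canonical scheme of constant coverage therefore needs $m-w+1=\Omega(m)$. On one strand, $m=w$ suffices.

### Density beyond the threshold

▶ **Theorem 9.** *There is an absolute constant $c>0$ with the following property. Let $0<f\le1$ and $a=\max(0,1-m/w)$. Assume that $m<w$ or that $f^2\ge2^{22}(m-w+1)/m$.*

1. *Every canonical scheme of coverage at least $f$ satisfies*
$$\eta=\Omega\big(f(a+f^2)\big)\qquad\text{and}\qquad\varepsilon=\Omega\big(f(a+f^2)^2\big).$$
2. *If also $w4^{-m}\le f\le c$, some canonical scheme of coverage at least $f$ satisfies*
$$\eta=O\big(f(a+f^2)\big)\qquad\text{and}\qquad\varepsilon=O\big(f(a+f^2)^2\big).$$

The term $a$ arises because two disjoint anchors can fit in one $k$-mer, and it affects non-canonical schemes too. The term $f^2$ is the price of symmetry. The condition $f\ge w4^{-m}$ only asks that $f$ be large enough to select one $m$-mer.

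For $m\le w/2$, the theorem shows that losses of order $f$ are unavoidable. For $m=w$, it gives the orders $f^3$ and $f^5$. The lower bounds hold for each scheme separately, hence for each seed of a randomized construction.

## 4 Arch codes

### 4.1 Related work

**Sampling schemes.** At full coverage, Kille et al. [10] give a density lower bound for forward schemes. Groot Koerkamp [9] discusses why meeting it requires the sampled words to avoid overlaps. Frith, Noé and Kucherov [8] proposed minimally overlapping words as seeds. Marçais, Elder and Kingsford [13] study the effect of reverse complements on sketching guarantees.

**Non-overlapping codes.** Levenshtein [12] proved that a non-overlapping code of length $n\ge2$ has at most $(1-1/n)^{n-1}\sigma^n/n$ words. This is tight up to a constant factor [3]; see [4] for recent work on the exact maximum. Separated sets that permit short overlaps are known as weakly mutually uncorrelated codes [17].

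Fimmel, Michel and Strüngmann [6] study non-overlapping trinucleotide codes, including symmetric ones. The Dyck codes of Bilotta, Pergola and Pinzani [2], with $A,C$ as up-steps and $G,T$ as down-steps, give symmetric codes of size $\Theta(4^n/n^{3/2})$ for even $n$. We know of no earlier upper bound of order below $\sigma^n/n$ for symmetric codes.

**Origin of the method.** We assign short words, length by length, to the role of prefix or suffix. This idea is used for unrestricted codes by Fimmel et al. [5] and by Stanovnik, Moškon and Mraz [16], and it goes back to the factorizations of free monoids of Schützenberger and Viennot (see [1]). In [16], the size of the code depends on the choices made, which leads to an integer optimization problem. We show that symmetric choices all give the same size. This is a word analogue of Sparre Andersen's theorem on symmetric random walks [14], with palindromes playing the role of ties.

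### 4.2 Code construction

▶ **Definition 10. (arch)** A *preference* designates one preferred string in each pair $\{x,\bar x\}$ with $x\ne\bar x$. Palindromes are never preferred. Given a preference, we define the following by induction on length.

- The empty string is *positive*.
- A string $x$ is *negative* if $\bar x$ is positive.
- A nonempty string is an *arch* if all its proper prefixes are positive and all its proper suffixes are negative.
- A nonempty string is positive if all its proper prefixes are positive and it is either preferred or not an arch.

An arch that is not preferred is called an *exit*.

For example, prefer $x$ when it precedes $\bar x$ lexicographically. The positive letters are $A,C$. The positive 2-mers are $AA,AC,CA,CC,AG$. The arches of length 3 are $ACT,AGT,CCT,AGG$.

▶ **Property 11.**

1. *Prefixes of positive strings are positive, and suffixes of negative strings are negative. No nonempty string is both positive and negative, so no nonempty palindrome is either.*
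2. *The exits are exactly the non-positive strings whose proper prefixes are all positive. Each exit is negative or a palindrome.*
3. *The set of arches is symmetric. Any two occurrences of arches in a sequence are nested or disjoint.*

**Proof.** The closure properties, the symmetry and the description of exits follow directly from the definition. If a nonempty $x$ were both positive and negative, then $x$ and $\bar x$ would be positive arches. Both would be preferred, which is impossible. If an exit $x$ is not a palindrome, then $\bar x$ is a preferred arch, so $x$ is negative. Finally, if two arches intersect without being nested, their intersection is a proper suffix of one and a proper prefix of the other. It would be both negative and positive. ◀

The arches of length $m$ thus form a symmetric non-overlapping code. Appendix B shows that it is optimal for every preference. The status of a string depends only on the preference and on the two strings obtained by deleting its first or last letter. Membership can therefore be tested by dynamic programming, with $O(m^2)$ evaluations of the preference.

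## 5 Results

For DNA, equation (1) gives the recurrence
$$\sum_{i=0}^np_ip_{n-i}=4^n-\sum_{1\le j\le n/2}p_j4^{n-2j},$$
so that $(p_n)=1,2,5,18,61,226,824,3096,11617,\dots$ Table 1 lists the resulting optima.

| $m=w$ | $k$ | Largest code $x_m$ | $f^*(m,m)$ | Upper bound from [12] |
|---|---|---|---|---|
| 3 | 5 | 4 | 0.188 | 0.444 |
| 4 | 7 | 17 | 0.266 | 0.422 |
| 5 | 9 | 36 | 0.176 | 0.410 |
| 6 | 11 | 142 | 0.208 | 0.402 |
| 7 | 13 | 400 | 0.171 | 0.397 |
| 8 | 15 | 1,473 | 0.180 | 0.393 |
| 16 | 31 | 34,743,769 | 0.129 | 0.380 |

**Table 1** Largest coverage of a perfect canonical scheme.

For $k=31$ and $m=16$, a canonical scheme can keep one $k$-mer in 8 using only maximal super-$k$-mers, but it cannot keep one in 7. Lower coverages are obtained by hashing the pairs $\{y,\bar y\}$ of codewords and keeping those below a threshold. The super-$k$-mers are then maximal on every input, except at the ends of sequences.

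## 6 Conclusion

We determined the perfect canonical coverage exactly for $m=w$, and up to a constant factor for $m>w$. We also determined the order of both losses in the ranges of Theorem 9.

Some limitations remain. The constants in Theorems 8 and 9 are not optimized, so their symmetry bounds are informative only for long $k$-mers. Theorem 9 leaves open the behaviour just above $f^*$, and our constructions do not address coverage close to 1. They also do not give all $k$-mers the same chance of being kept: a perfect scheme never keeps $A^k$, for instance. The effect of this bias on similarity estimates for real genomes remains to be measured.

## A Useful lemmas

▶ **Lemma 12.** *If $I$ is an interval of at most $s$ positions, then $\mathcal F$ occurs at some position of $I$ with probability at least $|I|(\rho(\mathcal F)-\chi_{\mathcal F}(s))$.*

**Proof.** For $i\in I$, the events "$\mathcal F$ occurs at $i$ and at none of $i+1,\dots,i+s-1$" are disjoint. Each has probability $\rho(\mathcal F)-\chi_{\mathcal F}(s)$. ◀

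▶ **Lemma 13.** *For every scheme there is a set $\mathcal F\subseteq\Sigma^m$ with*
$$\rho(\mathcal F)\ge(1-2\eta)d\qquad\text{and}\qquad\chi_{\mathcal F}(w)\le4\eta d.$$
*If the scheme is canonical, $\mathcal F$ can be chosen symmetric.*

**Proof.** Condition on the $m$-mer $y$ at position 0. Let $L$ be the event that the $k$-mer ending with this occurrence is anchored at it. Let $R$ be the same event for the $k$-mer starting with it. These two $k$-mers share only $y$, so $L$ and $R$ are conditionally independent. Write $l(y)$ and $r(y)$ for their conditional probabilities, and set
$$\mathcal F=\{y:\max(l(y),r(y))\ge1/2\}.$$
For a canonical scheme, $l(\bar y)=r(y)$, so $\mathcal F$ is symmetric.

Let $\alpha(y)$ and $\beta(y)$ be the conditional probabilities that position 0 anchors a maximal super-$k$-mer and at least one non-maximal super-$k$-mer, respectively. Then $\mathbb E\alpha=(1-\eta)d$ and $\mathbb E\beta\le\eta d$. Moreover,
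$$\alpha\le lr,\qquad\beta\ge l(1-r)+r(1-l).$$

For $y\notin\mathcal F$, we have $\alpha\le lr\le l(1-r)\le\beta$. Hence $\rho(\mathcal F)\ge\mathbb E[\alpha\mathbf 1_{\mathcal F}]\ge(1-2\eta)d$.

For $y\in\mathcal F$, we have $(1-l)(1-r)\le\beta$, and so $1-\alpha\le\beta+(1-l)(1-r)\le2\beta$. Call an occurrence of $\mathcal F$ *defective* if it does not anchor a maximal super-$k$-mer. A position carries a defective occurrence with probability at most $2\eta d$.

Two successive occurrences at distance less than $w$ lie in a common $k$-mer, so one of them is defective. Each defective occurrence belongs to at most two such pairs. Since $\chi_{\mathcal F}(w)$ is the expected number of these pairs per position, it is at most $4\eta d$. ◀

**Proof of Property 6.** If $\mathcal F$ is nonempty, symmetric and $w$-separated, then $\varphi_{\mathcal F}$ is canonical and perfect, with coverage $w\rho(\mathcal F)$. Conversely, Lemma 13 applied to a perfect canonical scheme gives a symmetric $w$-separated set with $w\rho(\mathcal F)\ge wd=f_\varphi$. ◀

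## B Proof of Theorem 7

**Every code consists of arches.** Let $\mathcal C$ be a symmetric non-overlapping code of length $n$. If $u$ is a nonempty proper prefix of a codeword, then $\bar u$ is a proper suffix of a codeword, and so is not a prefix of one. We can therefore choose a preference under which all such $u$ are preferred. By induction on length, they are all positive. By symmetry, the proper suffixes of codewords are negative, so every codeword is an arch.

By Property 11, it remains to show that every preference yields exactly $x_n$ arches of length $n$.

**Factorization.** Let $P(z)$, $D(z)$ and $Z(z)$ count, by length, the positive strings, the negative exits and the palindromic exits. We will show that this $P$ satisfies (1).

Repeatedly removing the shortest non-positive prefix writes any string uniquely as $e_1\cdots e_ru$, where $r\ge0$, the $e_i$ are exits and $u$ is positive. Thus
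$$\frac1{1-\sigma z}=\frac{P}{1-D-Z}.\tag{2}$$

**Negative strings.** We claim that a nonempty string is negative if and only if, in this factorization, $u$ is empty and $e_r$ is negative. If the string is negative, its suffix $u$ is both positive and negative, hence empty. Then $e_r$ is a suffix, hence negative.

For the converse, it suffices to show that $ey$ is negative whenever $e$ is an exit and $y$ is nonempty and negative. Suppose not. The shortest non-negative suffix of $ey$ has the form $sy$, with $s$ a nonempty suffix of $e$. Its reverse complement is an exit, so $sy$ is an arch and its proper prefix $s$ is positive. But either $s=e$, which is not positive, or $s$ is a nonempty proper suffix of $e$, which is negative. This contradiction proves the claim.

Negative strings are also counted by $P$. Therefore
$$P=1+\frac D{1-D-Z}=\frac{1-Z}{1-D-Z}.$$
Together with (2), this gives $(1-\sigma z)P^2=1-Z$.

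**Palindromic exits.** No letter is its own complement, so a palindromic exit has the form $u\bar u$ with $u$ nonempty and positive.

Conversely, let $u$ be nonempty and positive. The palindrome $u\bar u$ is not positive. Its shortest non-positive prefix is an exit of the form $u\bar s$, with $s$ a nonempty suffix of $u$. If $s\ne u$, the palindrome $s\bar s$ is a proper suffix of this exit and hence negative, which is impossible. So $u\bar u$ is an exit.

It follows that $Z(z)=P(z^2)-1$, which proves (1). This equation determines each $p_n$ from the preceding coefficients.

**Counting arches.** The preferred arches are the reverse complements of the negative exits. By (2), arches are therefore counted by
$$2D+Z=2-2(1-\sigma z)P-Z=2-Z-2\sqrt{1-\sigma z}\,\sqrt{1-Z}.\tag{3}$$
The coefficient of $z^n$ in the middle expression is $x_n$.

**Asymptotics.** For $j\ge1$ we have $p_j\le\sigma^j/2$. Hence $Z$ is analytic for $|z|<\sigma^{-1/2}$, and $Z(1/\sigma)\le1/(2\sigma-2)<1$. Since $Z$ has nonnegative coefficients, $g=\sqrt{1-Z}$ is analytic and nonzero on a disc of radius greater than $1/\sigma$. For such a function, singularity analysis [7, Chapter VI] gives
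$$[z^n]\,g(z)\sqrt{1-\sigma z}\sim-\frac{g(1/\sigma)\,\sigma^n}{2\sqrt\pi\,n^{3/2}}.$$
The term $Z$ in (3) is exponentially smaller, and the asymptotic formula follows. For $\sigma=4$, we have $2-P(1/16)=0.8498\ldots$ The statement about $f^*(m,m)$ follows from Property 6. ◀

The remaining proofs use three estimates.

▶ **Lemma 14.** *For every even $\sigma$, we have $p_n\le\sigma^n/\sqrt{n+1}$ and $x_n\le\sigma^nn^{-3/2}$. For $\sigma=4$, there is $c_0>0$ such that $x_n\ge c_04^nn^{-3/2}$ for all $n\ge1$.*

**Proof.** The identity $P^2=(1-Z)/(1-\sigma z)$ gives $\sum_ip_ip_{n-i}\le\sigma^n$. The ratios $p_i/\sigma^i$ are non-increasing, because positive strings are closed under prefixes. This proves the first bound.

Replace each letter by $q$ copies, paired with the corresponding copies of its complement. A symmetric non-overlapping code lifts to one with the same value of $\rho$. So $x_n/\sigma^n$ is at most its limit as the alphabet size tends to infinity. By (1), $P(z/\sigma)$ tends coefficientwise to $(1-z)^{-1/2}$. By (3), the limit is therefore $\gamma_n=[z^n](2-2\sqrt{1-z})$. Now $\gamma_1=1$, and Bernoulli's inequality gives
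$$\frac{\gamma_{n+1}}{\gamma_n}=1-\frac3{2(n+1)}\le\left(\frac n{n+1}\right)^{3/2}.$$
This proves the second bound.

The third follows from the asymptotic formula once we know that $x_n>0$ for every $n$. The codes $\{A^jT^j\}$ and $\{A^jCT^j,A^jGT^j\}$ show this. ◀

## C Proof of Theorem 8

The construction pads arches of slightly different lengths.

▶ **Lemma 15.** *Let $0\le t\le m/2$ be an integer and $c_1=c_0/8$. For every $0<\rho_0\le c_1\sqrt{t+1}\,m^{-3/2}$, there is a symmetric $(m-t)$-separated set $\mathcal F\subseteq\Sigma^m$ with*
$$\rho_0\le\rho(\mathcal F)\le\rho_0+2\cdot4^{-(m-t)}.$$
*Moreover, $\mathcal F$ occurs at any two given distinct positions with probability at most $\rho(\mathcal F)^2$.*

**Proof.** Fix a preference. Let $J$ be the set of integers in $[m-t,m]$ with the parity of $m$, so that $|J|\ge(t+1)/2$. A *core* is an arch with length in $J$ that has no shorter such arch as a substring. The set of cores is symmetric. By Property 11, distinct occurrences of cores are disjoint.

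We first bound the total weight $W=\sum_y4^{-|y|}$ of the cores. Surround a core $y$ by random letters, and let $M_y$ count the arch occurrences with length in $J$ that contain this copy of $y$. Every arch with length in $J$ contains a core, so
$$\sum_{j\in J}x_j4^{-j}\le\sum_y4^{-|y|}\,\mathbb EM_y.$$

The occurrences counted by $M_y$ intersect pairwise, so they form a nested chain. Their number is thus at most the number of their distinct left ends plus the number of their distinct right ends. A left end lies $i$ positions before $y$ for some $0\le i\le t$, and the $i$ intervening letters must form a positive string. Right ends are symmetric. Lemma 14 gives
$$\mathbb EM_y\le2\sum_{i=0}^t(i+1)^{-1/2}\le4\sqrt{t+1}.$$
Using $x_j4^{-j}\ge c_0m^{-3/2}$, we obtain $W\ge c_1\sqrt{t+1}\,m^{-3/2}$.

Select pairs $\{y,\bar y\}$ of cores until their weight reaches $\rho_0$. Each pair weighs at most $2\cdot4^{-(m-t)}$. Let $\mathcal F$ consist of the $m$-mers with a selected core at their centre. An $m$-mer has at most one central core, so $\rho(\mathcal F)$ equals the selected weight.

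Two occurrences of $\mathcal F$ at distinct positions have disjoint cores, so they are at least $m-t$ apart. Two prescribed cores $y,y'$ occur with two prescribed distinct centres with probability $0$ or $4^{-|y|-|y'|}$. Summing over $y,y'$ proves the last assertion. ◀

For the converse, we show that a symmetric set larger than the bound of Lemma 14 overlaps itself often.

▶ **Lemma 16.** *Let $\Gamma$ be an alphabet whose letters are paired by complementation. If $\mathcal C\subseteq\Gamma^N$ is symmetric and $\rho(\mathcal C)\ge N^{-3/2}$, then*
$$\chi_{\mathcal C}(N)\ge\tfrac14\big(\rho(\mathcal C)-N^{-3/2}\big)^2.$$

**Proof.** For $|u|<N$, let $\mu(u)=|\Gamma|^{-|u|}$, and let $q(u)$ be the probability that a random word of length $N$ beginning with $u$ lies in $\mathcal C$. By symmetry, a random word ending with $\bar u$ lies in $\mathcal C$ with the same probability.

Choose a preference such that $q(u)\ge q(\bar u)$ for every preferred $u$ of length less than $N$. Let $E$ be the set of exits of length less than $N$. Then $q(\bar e)\ge q(e)$ for all $e\in E$. No exit is a proper prefix of another, so $\sum_{e\in E}\mu(e)\le1$.

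If $x\in\mathcal C$ is not an arch, then $x$ or $\bar x$ has a prefix in $E$. By Lemma 14, arches form a fraction at most $N^{-3/2}$ of $\Gamma^N$. Hence
$$\sum_{e\in E}\mu(e)q(e)\ge\tfrac12\big(\rho(\mathcal C)-N^{-3/2}\big).$$

For $e\in E$, consider the event that a word of $\mathcal C$ ending with $\bar e$ occurs at 0 and that $\mathcal C$ also occurs at $N-|e|$. The two words share exactly $\bar e$, so this event has probability $\mu(e)q(e)q(\bar e)$. These events are disjoint for different $e$. By the Cauchy–Schwarz inequality,
$$\chi_{\mathcal C}(N)\ge\sum_{e\in E}\mu(e)q(e)^2\ge\Big(\sum_{e\in E}\mu(e)q(e)\Big)^2.\qquad◀$$

Grouping letters into blocks turns this into a statement about long overlaps.

▶ **Lemma 17.** *Let $b$ be an integer with $2\le b\le m/3$. If $\mathcal F\subseteq\Sigma^m$ is symmetric and $\rho=\rho(\mathcal F)\ge128\sqrt b\,m^{-3/2}$, then*
$$\chi_{\mathcal F}(m-b)\ge\min\big(\rho/2,\;2^{-15}b\rho^2\big).$$

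**Proof.** Write $\chi=\chi_{\mathcal F}(m-b)$ and assume $\chi<\rho/2$. Put $N=\lceil m/b\rceil+1\ge4$ and $s=Nb-m$, so that $b\le s<2b$. Choose an interval $I\subseteq\{0,\dots,s\}$ invariant under $i\mapsto s-i$, with $|I|\in\{b-1,b\}$. In particular, $|I|\ge b/2$.

Let $\Gamma=\Sigma^b\times\{+,-\}$, with complementation $(u,\pm)\mapsto(\bar u,\mp)$. Let $\mathcal C\subseteq\Gamma^N$ consist of the words such that

- the first two signs are $+$ and the last two are $-$;
- the underlying DNA string has an occurrence of $\mathcal F$ at some offset in $I$.

The set $\mathcal C$ is symmetric. Lemma 12 gives $\rho(\mathcal C)\ge|I|(\rho-\chi)/16\ge|I|\rho/32$. Also,
$$N^{-3/2}\le(b/m)^{3/2}\le b\rho/128\le|I|\rho/64.$$
Lemma 16 therefore yields $\chi_{\mathcal C}(N)\ge2^{-14}|I|^2\rho^2$.

Suppose that $\mathcal C$ occurs at block positions $0$ and $j$, with $1\le j<N$. The signs exclude overlaps of one, two or three blocks, so $j\le N-4$. In the underlying DNA sequence, $\mathcal F$ occurs at $i$ and at $jb+i'$ for some $i,i'\in I$. These satisfy
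$$1\le jb+i'-i<(N-3)b<m-b.$$
A union bound over $i$ gives $\chi_{\mathcal C}(N)\le|I|\chi$. Hence $\chi\ge2^{-14}|I|\rho^2\ge2^{-15}b\rho^2$. ◀

**Proof of Theorem 8.** By Lemma 13, a perfect scheme yields a nonempty $w$-separated set of $m$-mers. Any of its elements $y$ occurs twice in $yy$, at distance $m$. So $m\ge w$.

For $w\le m\le2w$, apply Lemma 15 with $t=m-w$ and the largest allowed $\rho_0$. Property 6 gives
$$f^*(m,w)\ge\frac{c_1}2\sqrt{\frac{m-w+1}m}.$$
For $m>2w$, take $m_0\in\{2w-1,2w\}$ with the parity of $m$. Pad the set obtained for $m_0$ with $(m-m_0)/2$ arbitrary letters on each side. This preserves symmetry, separation and $\rho$, so $f^*(m,w)=\Omega(1)$.

For the upper bound, put $b=\max(2,m-w)\le2(m-w+1)$. If $b>m/3$, the bound follows from $f^*\le1$. Otherwise, a symmetric $w$-separated set has $\chi_{\mathcal F}(m-b)=0$. Lemma 17 then forces $\rho(\mathcal F)<128\sqrt b\,m^{-3/2}$, so $f^*(m,w)\le128\sqrt{b/m}$. ◀

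## D Proof of Theorem 9

▶ **Lemma 18.** *Consider a scheme of coverage at least $f>0$.*

1. *If $m<w$, then $\eta\ge(1-m/w)f/32$.*
2. *If the scheme is canonical, $w\le2m$ and $f^2m\ge2^{18}\max(2,m-w)$, then $\eta\ge2^{-39}f^3$.*

**Proof.** We may assume $\eta\le1/16$. Take $\mathcal F$ from Lemma 13 and write $\rho=\rho(\mathcal F)$. Then
$$\rho>d/2\ge\frac f{2w},\qquad\chi_{\mathcal F}(w)\le4\eta d<\rho/2.$$

For part 1, an occurrence at 0 is independent of the occurrences at positions $m,\dots,w-1$. Lemma 12 gives
$$4\eta d\ge\chi_{\mathcal F}(w)\ge\frac{(w-m)\rho^2}2\ge\frac{(w-m)\,df}{8w}.$$

For part 2, put $b=\lfloor2^{-18}f^2m\rfloor$. Then $\max(2,m-w)\le b\le m/3$ and $b\ge2^{-19}f^2m$. Also $\rho\ge f/(4m)\ge128\sqrt b\,m^{-3/2}$. Since $\chi_{\mathcal F}(m-b)\le\chi_{\mathcal F}(w)<\rho/2$, Lemma 17 gives
$$4\eta d\ge2^{-15}b\rho^2\ge2^{-34}f^2m\cdot\frac d2\cdot\frac f{4m}=2^{-37}f^3d.\qquad◀$$

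To bound $\varepsilon$, we must also show that the non-maximal super-$k$-mers miss many $k$-mers. We do so by lengthening the anchors.

▶ **Lemma 19.** *Let $\varphi$ have excess $\varepsilon\le1$, and let $0\le h\le w/8$ be an integer. There is a scheme $\varphi'$ with parameters $m'=m+2h$ and $w'=w-2h$, and coverage at least $f_\varphi/2$, whose non-maximal proportion $\eta'$ satisfies*
$$\varepsilon\ge\frac{(h+1)\eta'}{2w}.$$
*If $\varphi$ is canonical, so is $\varphi'$.*

**Proof.** Set $\varphi'(x)=\varphi(x)-h$ if $h\le\varphi(x)\le w-1-h$, and discard $x$ otherwise. This preserves canonicity, and $w'\ge2$. Each super-$k$-mer loses at most $2h$ $k$-mers. Since $d\le2f_\varphi/w$, the new coverage is at least $f_\varphi-2hd\ge f_\varphi/2$. The new density therefore satisfies $d'\ge f_\varphi/(2w)$.

The offsets used by a super-$k$-mer of $\varphi$ form an interval, so it yields at most one super-$k$-mer of $\varphi'$. If it yields a non-maximal one, the interval meets $[h,w-1-h]$ without containing it. It then omits at least $h+1$ of the $w$ possible offsets. The expected number of omitted offsets per position is $wd-f_\varphi=\varepsilon f_\varphi$. Hence $(h+1)\eta'd'\le\varepsilon f_\varphi$, and the result follows. ◀

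**Lower bounds.** When bounding $\varepsilon$, we may assume $\varepsilon\le1$. We first show that
$$\eta=\Omega(af),\qquad\varepsilon=\Omega(a^2f).\tag{4}$$
This is trivial if $a=0$. Otherwise, the first bound is Lemma 18(1). For the second, apply Lemma 19 with $h=\lfloor(w-m)/8\rfloor$. Then $w'-m'\ge(w-m)/2$, so Lemma 18(1) gives $\eta'\ge af/128$. Since $h+1\ge aw/8$, we get $\varepsilon\ge2^{-11}a^2f$.

Next suppose that
$$w\le2m\qquad\text{and}\qquad f^2m\ge2^{21}\max(2,m-w).\tag{5}$$
Lemma 18(2) gives $\eta=\Omega(f^3)$. Put $h=\lfloor2^{-23}f^2m\rfloor$. Condition (5) implies $m\le2w$, so $h\le w/8$. The scheme from Lemma 19 satisfies $w'\le2m'$ and
$$\max(2,m'-w')=\max(2,m-w+4h)\le2^{-20}f^2m\le2^{-18}(f/2)^2m'.$$
Lemma 18(2), applied with $f/2$, gives $\eta'=\Omega(f^3)$. Since $h+1=\Omega(f^2w)$, we get $\varepsilon=\Omega(f^5)$. Together with (4), this proves part 1 of the theorem whenever (5) holds.

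If $m\ge w$, then (5) follows from the hypothesis of the theorem. If $m<w$ and $a\ge2^{-23}f^2$, then (4) alone suffices. In the remaining case, $1/w\le a<2^{-23}f^2$. Then $m>w/2$ and $f^2m>2^{22}$, so (5) holds again.

**Upper bounds.** The hypotheses imply $m\le2w$. Put
$$\rho_0=2f/w,\qquad t=\lfloor\rho_0^2m^3/c_1^2\rfloor.$$
Then $t\le16f^2m/c_1^2$. Thus $t=O(f^2w)$, and $t\le m/2$ if $c$ is small enough. Since $\rho_0\le c_1\sqrt{t+1}\,m^{-3/2}$, Lemma 15 provides a set $\mathcal F$. Write $\rho=\rho(\mathcal F)$.

If $t=0$, the assumption $f\ge w4^{-m}$ gives $\rho\le2\rho_0$. If $t\ge1$, then $\rho_0\ge c_1m^{-3/2}$, and $4^{-(m-t)}\le2^{-m}=O(\rho_0)$. In both cases $\rho=O(f/w)$, so $w\rho\le1/2$ if $c$ is small enough.

Consider $\varphi=\varphi_{\mathcal F}$, and let $\ell=\max(0,w-m+t)<w$. An occurrence of $\mathcal F$ anchors at most one super-$k$-mer, because the $k$-mers containing it and no other occurrence are consecutive. Hence $d\le\rho$.

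This super-$k$-mer is maximal unless another occurrence lies at some distance $j$ with $m-t\le j<w$. Such an occurrence removes at most $w-j$ $k$-mers from it. There are $\ell$ possible distances on each side, and each pair of occurrences has probability at most $\rho^2$. Therefore
$$\eta d\le2\ell\rho^2,\qquad f_\varphi\ge w\rho-\ell(\ell+1)\rho^2\ge w\rho/2\ge f.$$
In particular, $d\ge f_\varphi/w\ge\rho/2$. It follows that
$$\eta\le4\ell\rho,\qquad\varepsilon=\frac{wd-f_\varphi}{f_\varphi}\le\frac{4\ell^2\rho}w.$$
Substituting $\rho=O(f/w)$ and $\ell=O(w(a+f^2))$ proves part 2. ◀
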